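\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\eq}{\mathrm{eq}}

\title{A Short Proof of the Stability of Information-Based Routing on Parallel Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Route guidance that reacts to traffic closes a feedback loop between densities and route choices. Garjani, Cherukuri, Jayawardhana, and Monshizadeh studied this loop for parallel paths with logit routing and Lipschitz outflows that are strongly increasing in free flow. They showed that, for well-posed dynamics, a slope bound on the announced information and a capacity condition yield a unique free-flow equilibrium. It attracts an explicit positively invariant set, and it is asymptotically stable when it is interior. We give a short, self-contained proof of this theorem in full. One Euler step of the dynamics contracts a weighted $1$-norm, as is seen by moving one coordinate at a time, and it maps that set into itself. Every conclusion follows from these two facts. The argument needs only Lipschitz signals, allows each path its own slope bound, and gives an exponential rate. A two-path example shows that the constant in the slope bound cannot be increased.
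\end{abstract}

\section{Introduction}
Drivers who follow a navigation service change the traffic on which its next recommendation is based. This feedback can destabilize a road network \cite{bianchin}, so it matters which information can safely be announced.

A common model of the drivers' response is the logit dynamics \cite{sandholm}. Its coupling with density dynamics was analyzed in \cite{como} for route preferences that change slowly. Garjani, Cherukuri, Jayawardhana, and Monshizadeh \cite{garjani} treated parallel paths with no separation of timescales and no monotonicity of the information. Their main result is a class of signals, defined by a slope bound and a capacity condition, under which traffic starting in an explicit set stays in free flow and converges to a unique equilibrium.

The proof in \cite{garjani}, the only one we know, has a separate argument for each conclusion. Existence comes from Brouwer's theorem. Uniqueness comes from a monotone operator and a Gershgorin bound on the softmax Jacobian. Stability uses a quadratic Lyapunov function, an averaged Jacobian, and a Schur complement. Invariance is checked on the boundary, and convergence follows from LaSalle's principle.

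Contraction theory \cite{lohmiller} suggests treating such conclusions together, and we borrow several ideas from it. Its link with fixed-point iterations goes back to \cite{desoer}, and contractive Euler steps in non-Euclidean norms are reviewed in \cite{bullo}. Contraction in the $1$-norm has been applied to monotone flow networks \cite{lovisari} and, closest to our method, to logit dynamics without densities \cite{cianfanelli}. Choosing a step so small that the update is monotone is the standard device for conservation laws \cite{crandall}. The softmax estimate that we derive along the way is also known: it is in \cite{nair} for all the usual vector norms and in \cite[Lemma~1]{garjani} for the Euclidean norm.

\textit{Contribution:}
We replace the five arguments of \cite{garjani} with two scalar checks on a single map, the Euler step: it is a contraction (Lemma~\ref{lem:contr}), and it preserves the free-flow set (Lemma~\ref{lem:self}). No matrix appears in the proof. Beyond calculus, it uses only Banach's fixed-point theorem and the convergence of Euler's method for Lipschitz equations, whose brief justification we include. Our hypotheses follow from those of \cite{garjani}. The signals need not be differentiable, and the slope of each is compared with the outflow of its own path instead of the worst path.

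Section~\ref{sec:problem} recalls the model and the hypotheses, and Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:example} examines the constants, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} For a vector $v$, we write $\|v\|_1:=\sum_j|v_j|$. Inequalities between vectors are read componentwise. The $n$-fold composition of a map $T$ is $T^n$, and $\mathrm{int}$ stands for the interior of a set.

\section{Problem Statement}\label{sec:problem}
\subsection{Traffic density-flow model}
A constant inflow $\lambda>0$ is split among parallel paths $j\in\Pp:=\{1,\dots,p\}$. Path $j$ has density $x_j$, receives the share $r_j$ of the inflow, and has outflow $f_j(x_j)$. It is in free flow when $x_j\in\X_j:=[0,\bar x_j]$, where $\bar x_j>0$, and its critical flow is $\bar f_j:=f_j(\bar x_j)$. We set $\X:=\X_1\times\dots\times\X_p$ and
\[
\Rr:=\Big\{r\ge0 \;\Big|\; \sum_{j}r_j=1\Big\},\quad
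\Rr':=\{r\in\Rr\mid \lambda r\le\bar f\}.
\]
The outflows are Lipschitz and strongly monotone in free flow, as in \cite[Assumption~2]{garjani}.

\begin{assumption}\label{as:f}
There are constants $\mu_j>0$ and $L\ge1$ such that, for each $j\in\Pp$, we have $f_j(0)=0$ and
\[
\mu_j(b-a)\le f_j(b)-f_j(a)\le L(b-a),\quad 0\le a\le b\le\bar x_j.
\]
\end{assumption}

\subsection{Information-based traffic dynamics}
Drivers are told a cost $u_j(x_j)$ for path $j$, and they respond with sensitivity $\eta\ge0$. The state $z=(x,r)$ obeys
\begin{equation}\label{eq:dyn}
\dot x=-f(x)+\lambda r,\qquad \dot r=-r+s(x),
\end{equation}
where $s(x)\in\Rr$ is the vector of logit shares
\[
s_j(x):=\frac{e^{-\eta u_j(x_j)}}{\sum_{i\in\Pp}e^{-\eta u_i(x_i)}}.
\]

\begin{assumption}\label{as:u}
Each $u_j$ is $\ell_j$-Lipschitz on $\X_j$.
\end{assumption}

This is implied by \cite[Assumption~3]{garjani}, where $u_j$ is continuously differentiable and $|u_j'|\le\ell_j$.

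Solutions of \eqref{eq:dyn} are taken to be unique throughout. This is automatic when $f$ and $u$ are given on $\X$ alone, or are continued beyond $\X$ in any locally Lipschitz way. The boundary test in \cite[Lemma~2]{garjani} presupposes it as well.

We work with the \emph{slope condition}
\begin{equation}\label{eq:slope}
\lambda\eta\,\ell_j<2\mu_j,\quad\forall j\in\Pp,
\end{equation}
and the \emph{capacity condition}
\begin{equation}\label{eq:cap}
\lambda s(x)\le\bar f,\quad\forall x\in\X.
\end{equation}
Their counterparts in \cite{garjani} are $\lambda\eta\max_j\ell_j<2\min_j\mu_j$, which implies \eqref{eq:slope}, and
\begin{equation}\label{eq:oldcap}
\lambda\,\frac{e^{-\eta\underline u_j}}{\sum_{i\in\Pp}e^{-\eta\bar u_i}}\le\bar f_j,\quad\forall j\in\Pp,
\end{equation}
where $\underline u_j\le u_j\le\bar u_j$ on $\X_j$. The fraction in \eqref{eq:oldcap} is an upper bound for $s_j$ on $\X$, so \eqref{eq:oldcap} implies \eqref{eq:cap}. The main result of \cite{garjani}, stated there as Propositions~2 and~3, Lemma~2, and Corollary~1, is therefore covered by the following problem.

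\begin{problem}\label{prob}
Under Assumptions~\ref{as:f} and~\ref{as:u} and condition \eqref{eq:slope}, show that \eqref{eq:dyn} has at most one equilibrium in $\X\times\Rr$, and that it is asymptotically stable if it lies in $\mathrm{int}(\X)\times\Rr$. If \eqref{eq:cap} also holds, show that the equilibrium exists, and that solutions starting in $\K:=\X\times\Rr'$ stay there and converge to it.
\end{problem}

\section{Equilibrium and Stability Analysis}\label{sec:analysis}
Throughout this section, Assumptions~\ref{as:f} and~\ref{as:u} and condition \eqref{eq:slope} are in force. Write \eqref{eq:dyn} as $\dot z=F(z)$. For $0<h\le1/L$, the Euler step $T_h:=\mathrm{id}+hF$ on $\D:=\X\times\mathbb R^p$ is
\[
T_h(x,r)=\big(x-hf(x)+h\lambda r,\ (1-h)r+hs(x)\big).
\]
Its fixed points are exactly the equilibria of \eqref{eq:dyn} in $\D$.

\subsection{Uniqueness of equilibrium}
By \eqref{eq:slope}, we can fix $\theta\in(0,1)$ with $\lambda\eta\ell_j\le2\theta^2\mu_j$ for all $j$. Define
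\begin{align*}
\|(x,r)\|&:=\theta\|x\|_1+\lambda\|r\|_1,\\
\gamma&:=(1-\theta)\min\{1,\mu_1,\dots,\mu_p\}>0.
\end{align*}

\begin{lemma}\label{lem:contr}
For $0<h\le1/L$ and all $z,z'\in\D$,
\[
\|T_h(z)-T_h(z')\|\le(1-\gamma h)\|z-z'\|.
\]
In particular, $\D$ contains at most one equilibrium.
\end{lemma}

\begin{IEEEproof}
We can pass from $z$ to $z'$ within $\D$ by changing one coordinate at a time, and the lengths of these moves add up to $\|z-z'\|$. By the triangle inequality, it suffices to treat two points that differ in one coordinate, by $\delta>0$.

\emph{The coordinate is $r_j$.} The points are at distance $\lambda\delta$, and their images are at distance
\[
\theta h\lambda\delta+\lambda(1-h)\delta=\big(1-(1-\theta)h\big)\lambda\delta.
\]

\emph{The coordinate is $x_j$.} The points are at distance $\theta\delta$. Since $hL\le1$, raising $x_j$ by $\delta$ changes $x_j-hf_j(x_j)$ by an amount in $[0,(1-h\mu_j)\delta]$. As a function of the cost $u_j$, the share $s_j$ has derivative $-\eta s_j(1-s_j)\in[-\eta/4,0]$, so it moves by at most $\eta\ell_j\delta/4$. The other shares change only through their common denominator, so they all move in one direction. Since the shares sum to one, together they move exactly as much as $s_j$. Thus $s$ moves by at most $\eta\ell_j\delta/2$ in the $1$-norm, and the images are at distance at most
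\[
\theta(1-h\mu_j)\delta+\tfrac12h\lambda\eta\ell_j\delta
\le\big(1-(1-\theta)\mu_jh\big)\theta\delta.
\]

In both cases, the distance is multiplied by at most $1-\gamma h$.
\end{IEEEproof}

\subsection{Existence of equilibrium}
Banach's theorem states that a contraction of a nonempty complete metric space into itself has a fixed point \cite{pata}. The capacity condition lets us apply it on the closed set $\K$.

\begin{lemma}\label{lem:self}
If \eqref{eq:cap} holds, then $T_h(\K)\subseteq\K$ for $0<h\le1/L$, and $\K$ contains an equilibrium.
\end{lemma}

\begin{IEEEproof}
Condition \eqref{eq:cap} says that $s(\X)\subseteq\Rr'$, so $\K$ is nonempty. Let $(x,r)\in\K$. By convexity, $(1-h)r+hs(x)\in\Rr'$. The map $a\mapsto a-hf_j(a)$ is nondecreasing on $\X_j$, so
\[
0\le x_j-hf_j(x_j)\le\bar x_j-h\bar f_j.
\]
Adding $0\le h\lambda r_j\le h\bar f_j$ shows that the new density lies in $\X_j$. Hence $T_h(\K)\subseteq\K$, and Lemma~\ref{lem:contr} and Banach's theorem give the fixed point.
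\end{IEEEproof}

\subsection{Asymptotic stability}
It remains to let the step tend to zero. Recall that if $F$ is globally $\Lambda$-Lipschitz, then the solution of $\dot z=F(z)$ satisfies
\begin{equation}\label{eq:euler}
z(t)=\lim_{n\to\infty}T_{t/n}^{\,n}(z(0)),\quad t>0.
\end{equation}
Indeed, $\dot z$ is Lipschitz on $[0,t]$, so each of the $n$ steps commits an error $O(n^{-2})$, which the later steps magnify by at most $(1+\Lambda t/n)^n\le e^{\Lambda t}$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:f} and~\ref{as:u} and condition \eqref{eq:slope} hold, with solutions unique as in Section~\ref{sec:problem}. Then:
\begin{enumerate}
\item[(i)] System \eqref{eq:dyn} has at most one equilibrium $z^\eq$ in $\X\times\Rr$.
\item[(ii)] If $z^\eq$ exists and lies in $\mathrm{int}(\X)\times\Rr$, it is exponentially stable: every solution starting close enough to it satisfies
\begin{equation}\label{eq:rate}
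\|z(t)-z^\eq\|\le e^{-\gamma t}\|z(0)-z^\eq\|,\quad\forall t\ge0.
\end{equation}
\item[(iii)] If \eqref{eq:cap} holds, then $z^\eq$ exists and lies in $\K$, the set $\K$ is positively invariant, and \eqref{eq:rate} holds for every $z(0)\in\K$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemmas~\ref{lem:contr} and~\ref{lem:self} give uniqueness and existence. In case (ii), let $\Ss\subset\mathrm{int}(\D)$ be a closed ball centered at $z^\eq$. In case (iii), let $\Ss=\K$. By Lemma~\ref{lem:contr} and Lemma~\ref{lem:self}, respectively, $T_h(\Ss)\subseteq\Ss$ for $0<h\le1/L$. So for $z(0)\in\Ss$, $t>0$, and $n\ge Lt$, all iterates of $T_{t/n}$ stay in $\Ss$, and
\[
\|T_{t/n}^{\,n}(z(0))-z^\eq\|\le(1-\gamma t/n)^n\|z(0)-z^\eq\|.
\]
The field $F=(T_h-\mathrm{id})/h$ is Lipschitz on $\D$, and it becomes globally Lipschitz if each $f_j$ and $u_j$ is held constant beyond the ends of $\X_j$. For the solution of this modified system, \eqref{eq:euler} gives $z(t)\in\Ss$ and \eqref{eq:rate}. As it never leaves $\D$, it is also the solution of the original system.
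\end{IEEEproof}

This settles Problem~\ref{prob}. For outflows satisfying Assumption~\ref{as:f}, the conclusions of Theorem~\ref{thm} apply to every signal in
\[
\mathcal U':=\{u\mid\text{Assumption~\ref{as:u}, \eqref{eq:slope}, and \eqref{eq:cap} hold}\},
\]
which contains the class $\mathcal U$ of \cite{garjani}.

\begin{remark}
Under \eqref{eq:oldcap}, the equilibrium is interior except in a degenerate case. Since $f_j(x_j^\eq)=\lambda s_j(x^\eq)>0$, we have $x_j^\eq>0$. If $x_j^\eq=\bar x_j$, then \eqref{eq:oldcap} is an equality for $j$, and $s_j(x^\eq)$ equals the fraction there. This forces $\eta\underline u_j=\eta u_j(x_j^\eq)=\eta\bar u_j$, so $\eta u_j$ is constant on $\X_j$. Even then, (iii) gives exponential stability relative to $\K$, which includes the convergence proved in \cite[Corollary~1]{garjani}. Stability in a full neighborhood can fail in this case. With equal constant signals, $\bar f_j=\lambda/p$, and $r=r^\eq$, a density just above $\bar x_j$ grows if $f_j$ is strictly decreasing past $\bar x_j$.
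\end{remark}

\begin{remark}
The inclusion $T_h(\K)\subseteq\K$ uses only \eqref{eq:cap}, $f_j(0)=0$, and the upper bound in Assumption~\ref{as:f}. For merely continuous signals with no slope bound, Brouwer's theorem applied to $T_h$ on the compact convex set $\K$ therefore recovers the auxiliary existence result \cite[Proposition~1]{garjani}. Theorem~\ref{thm} does not rely on this.
\end{remark}

\section{Illustrative Example}\label{sec:example}
\subsection{Information design}
The five-path network in \cite[Section~IV]{garjani} has $\lambda=1$ and $\mu=(2,2,3,2.5,4)$. For $\eta=20$, the condition used there keeps every $\ell_j$ below $0.2$. Condition \eqref{eq:slope} relaxes these limits to $(0.2,0.2,0.3,0.25,0.4)$.

\subsection{Sharpness of the constants}
Take $p=2$, $\lambda=2$, $\eta=1$, $\bar x_j=3$, and, for $\ell>0$,
\[
f_j(a)=\min\{a,3\},\qquad u_j(a)=\tfrac12\big(1-\sin(2\ell(a-1))\big).
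\]
Then $\mu_j=1$ and $\ell_j=\ell$, so \eqref{eq:slope} reads $\ell<1$. Condition \eqref{eq:oldcap} holds for every $\ell$, because $0\le u_j\le1$ and $e<3$. On the states $x=(1+d,1-d)$, $r=\frac12(1+\rho,1-\rho)$ with $|d|,|\rho|\le1$, system \eqref{eq:dyn} reduces to
\[
\dot d=-d+\rho,\qquad \dot\rho=-\rho+\tanh\!\big(\tfrac12\sin(2\ell d)\big).
\]

For $\ell<1$, the choice $\theta=\sqrt\ell$ gives $\gamma=1-\sqrt\ell$. The linearization at the origin has eigenvalues $-1\pm\sqrt\ell$, so the rate in \eqref{eq:rate} is exact in this example.

For $\ell>1$, the function $\tanh(\frac12\sin(2\ell d))-d$ is positive for small $d>0$ and negative at $d=1$, so it has a zero $d^*\in(0,1)$. Then $d=\rho\in\{0,\pm d^*\}$ gives three free-flow equilibria. Hence the constant $2$ in \eqref{eq:slope} cannot be replaced by a larger one.

\section{Conclusion}\label{sec:conclusion}
For parallel paths with Lipschitz, strongly monotone outflows, each of the two conditions of \cite{garjani} controls one property of the Euler step. The slope condition makes it a contraction, and the capacity condition makes it preserve $\K$. Existence, uniqueness, invariance, and exponential convergence on $\K$ then follow together. Other topologies and the congested regime are not covered here. In the latter, outflows need not increase with density, and the estimate in Lemma~\ref{lem:contr} would have to be replaced.

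\end{document}
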